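# Identifiability of a Temporal Property in Probabilistic Automata with Inputs Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model property is consistently identifiable if some learning method gets it right with probability tending to one as the sample grows. Jaeger has called for general tools to determine when this is the case. We prove a lower bound for such tools. We consider finite probabilistic automata with inputs and hidden states, whose graph is known and whose transition probabilities are unknown. The query is fixed: is the optimal probability of producing the output $b$ infinitely often, over schedulers that see only outputs, at least $1/2$? For graphs with $d\ge1$ binary random transitions, the parameter sets on which this query holds are exactly the effective $G_\delta$ subsets of $(0,1)^d$. Consequently, deciding from the graph whether the query is identifiable from finite traces is $\Pi^1_1$-complete, already for $d=1$. When the query is identifiable, a hyperarithmetic learner suffices, but no fixed level of the hyperarithmetic hierarchy suffices for all graphs.

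## 1 Introduction

Probabilistic automata that are learned from observed behavior are often meant to be passed on to a model checker. The data then consists of finite traces, whereas the questions put to the model concern infinite runs. One would like the answers to be correct in the large sample limit. For deterministic automata and linear time properties there are guarantees of this kind, and the learning methods have been extended to reactive systems, which receive inputs from a scheduler [19, 20].

Jaeger [14] placed these results in a general framework, in which a learner maximizes a score and is judged by its answers to a given set of queries. His Proposition 1 is a sufficient condition for non-identifiability. It applies when the features used by the score fail to separate models that answer a query differently. He points out that the condition is far from necessary, and proposes to develop stronger tools for the statistical version of his definition, *consistent identifiability*. How strong can such tools be? In particular, can one tell from a finite description of a class of automata whether a given temporal property is identifiable in it?

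At an abstract level there is a complete answer. Building on Cover's work on testing whether a mean is rational [8], Dembo and Peres [9] showed that, under regularity conditions, two hypotheses can be told apart in the limit exactly when both are $F_\sigma$ sets; see [4] for a recent treatment. This criterion does not say which sets a temporal property can define. For fully observable systems the sets are tame. There, optimal policies for linear time objectives can be learned in the limit [17], although generally not with PAC bounds [24].

For systems with both inputs and hidden states, much is known about computation with *given* probabilities. Qualitative properties can depend on the exact numbers and are undecidable [1, 13], and for rational probabilities the emptiness problem of probabilistic Büchi automata is $\Sigma^0_2$-complete [5]. The closest work to ours is that of Fijalkow, Gimbert, Horn and Oualhadj [10], who leave the numbers unspecified. They prove it undecidable whether some choice of probabilities gives an automaton value 1. We are not aware of an earlier description of the sets of such choices.

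In this paper we determine these sets exactly, and derive the consequences for identifiability. Section 2 fixes the models, the data and a single query. Sections 3 and 4 show that the query can define every effective $G_\delta$ set of parameters, and no other set (Theorem 1). Section 5 shows that identifiability of the query is $\Pi^1_1$-complete (Theorem 2). Thus no necessary and sufficient condition for it can be expressed in first-order arithmetic, let alone checked by an algorithm. We also find the exact complexity of the problem of [10], and the computing power that a successful score may need (Theorem 3). All lower bounds hold for graphs with one random transition, and for arbitrary score functions.

Several ingredients are borrowed. The probabilistic equality test goes back to Freivalds [12], and its use for checking counter machines to Condon and Lipton [7]. The link between value 1 and ratios of weighted automata is due to Chistikov et al. [6]. The idea of sharing one random transition among many states is from [10, 11]. Learnability has been placed in the arithmetical hierarchy for classes presented by programs [3], and implicitly definable sets have been used to study the limits of computable learners on data streams [16]. In our setting the model class is presented by a finite graph, and its only unknown may be the bias of a coin.

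## 2 Models, Data and Query

**Definition 1.** *A* $d$-coin graph *$G$ has a finite set of states, an initial state, an output label in $\{a,b\}$ for every state, and a finite input alphabet. Exactly $d$ state-input pairs, the* coins, *have two distinct successor states, called heads and tails. Every other pair has one successor.*

*For $p\in(0,1)^d$, the automaton $M_p$ resolves the $j$-th coin to heads with probability $p_j$, and to tails with probability $q_j:=1-p_j$. The model space is $\mathcal M_G:=\{M_p\mid p\in(0,1)^d\}$.*

So $\mathcal M_G$ consists of all automata with graph $G$, and no parameters are tied together. A *scheduler* $\pi$ maps each nonempty finite output sequence to an input. It does not see the states. Together with $M_p$ it defines a distribution $P^\pi_p$ on runs. We write $\Box\Diamond b$ for the event that $b$ is output infinitely often.

**Definition 2.** *Let $val_G(p):=\sup_\pi P^\pi_p(\Box\Diamond b)$. The query $\phi$ is true in $M_p$ iff $val_G(p)\ge 1/2$. Its* truth set *is $X_G:=\{p\mid \phi(M_p)=1\}$.*

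Randomized schedulers are mixtures of deterministic ones and give the same supremum.

A *record* is obtained by drawing a length $t\ge0$ with probability $2^{-t-1}$, feeding $t$ uniformly random inputs to the automaton, and noting inputs and outputs. This defines a distribution $P_p$ on the countable set of records. Each record has a probability that is a polynomial in $p$ with rational coefficients. A dataset $D$ of size $n$ consists of $n$ independent records, and has distribution $P_p^{(n)}$.

The distribution $P_p$ determines the probability of every finite output sequence under every input word, and hence under every scheduler. Therefore

$$P_p=P_{p'}\quad\Rightarrow\quad \phi(M_p)=\phi(M_{p'}). \tag{1}$$

None of our negative results, then, is caused by models that generate the same data.

A *score* is a real function $\sigma(M,D)$ that attains its maximum over $\mathcal M_G$ for each $D$. The following is Definition 7 of [14] for a single query, with the score quantified existentially.

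**Definition 3.** *A score $\sigma$* identifies *$\phi$ if, for every $p$, the $P^{(n)}_p$-probability that all maximizers of $\sigma(\cdot,D)$ agree with $M_p$ on $\phi$ tends to 1 as $n\to\infty$. We call $\phi$* identifiable *in $\mathcal M_G$ if such a score exists.*

A *test* is a function $\psi$ from datasets to $\{0,1\}$. We put $\beta_n(p):=P^{(n)}_p(\psi=1)$, and call $\psi$ *consistent at* $p$ if $\beta_n(p)\to\phi(M_p)$. The *verdict* of a score is the test that answers 1 iff all maximizers satisfy $\phi$.

If $\sigma$ identifies $\phi$, then its verdict is consistent everywhere. Conversely, an everywhere consistent test yields an identifying score: fix one model for each truth value that occurs, and give score 1 to the model selected by the test and 0 to all others. If only one truth value occurs, any score will do.

Discarding datasets that contain a long record changes $\beta_n$ by a computable amount that does not depend on $p$. Hence the $\beta_n$ are continuous, and they are computable from $\psi$ uniformly in $n$.

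*Example 1.* Suppose that $G$ has only one input, or that heads and tails always carry different labels, so that the state is observable. Then $val_G$ is the maximum of finitely many continuous rational functions on $(0,1)^d$ [2, Chap. 10], and $X_G$ is relatively closed. By Proposition 1 below, $\phi$ is identifiable. Inputs and hidden states are thus both needed for what follows.

## 3 From Weighted Automata to Graphs

A *weighted automaton* over an alphabet $\Gamma$ has finitely many states, with initial, transition and final weights. Here all weights are polynomials in $p_1,q_1,\dots,p_d,q_d$ with non-negative rational coefficients. The automaton assigns to $u\in\Gamma^*$ the sum, over all paths reading $u$, of the product of the weights. We use the same letter for an automaton and its function. We write $f_p=O(g_p)$ if there is a constant $c$ with $f_p(u)\le c\,g_p(u)$ for all $u$.

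**Lemma 1.** *Let $d\ge1$. From weighted automata $f,g$ one can compute a $d$-coin graph $G$ such that $val_G(p)=0$ if $f_p=O(g_p)$, and $val_G(p)=1$ otherwise.*

*Proof.* We first build a device that may toss each coin in many places. We then reduce it to a graph in which each coin occurs once.

*Step 1: a program.* A program has *input states* and *toss states*. From an input state, each letter leads to a unique next state. A toss state is assigned one of the $d$ coins and two successors. It is left at once by an independent toss, without reading a letter. There is no cycle of toss states.

The input states of our program are the states of $f$ and $g$, a state $idle$, and absorbing states $acc$ and $rej$. Its alphabet is $\Gamma\cup\{open,close\}$. A special toss state $gate$ uses coin 1, and leads to $acc$ on heads and to $idle$ on tails. The state $idle$ stays put on $\Gamma\cup\{close\}$. The remaining moves are given by the following *rows* of weights.

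- On $open$, every input state other than $acc,rej$ moves according to the initial weights of both $f$ and $g$.
- On a letter of $\Gamma$, a state of $f$ or $g$ moves according to its transition weights.
- On $close$, a state of $f$ moves to $gate$, and a state of $g$ moves to $rej$, each with its final weight.

To turn weights into probabilities, first multiply all of them by a common denominator. Each row is then a finite list of monomials with coefficient 1, each with a target state. Choose $h\ge1$ such that no list is longer than $\binom{2h}{h}$.

A row is executed by the following tree of toss states. Toss coin 1 exactly $2h$ times. Each monomial is assigned its own outcome with $h$ heads. After that outcome, toss coin $j$ once for each factor $p_j$ or $q_j$ of the monomial. Move to the target if these tosses show heads for the factors $p_j$ and tails for the factors $q_j$. In all other cases move to $idle$. In this way every weight is realized up to the common factor $(p_1q_1)^h$.

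For a state $r$ let $A_r(w)$ be the probability of being in $acc$ after reading $w$ from $r$ and performing all pending tosses. Let $v(r):=\sup_w A_r(w)$. A run from $idle$ can enter $acc$ or $rej$ only at the end of a factor $open\;u\;close$ with $u\in\Gamma^*$. If it has entered neither before this factor, it does so with the respective probabilities

$$p_1\kappa^{|u|+2}f_p(u)\qquad\text{and}\qquad \kappa^{|u|+2}g_p(u),$$

where $\kappa>0$ is the overall scaling factor.

Suppose $f_p\ne O(g_p)$. If $f_p(u)>0$, repeating $open\;u\;close$ makes the acceptance probability tend to $p_1f_p(u)/(p_1f_p(u)+g_p(u))$. This comes arbitrarily close to 1 for suitable $u$, so

$$v(idle)=1. \tag{2}$$

Suppose instead that $f_p\le c\,g_p$. Summing over the factors shows that acceptance is at most $c$ times as likely as rejection. Thus $v(idle)\le c/(c+1)$. Moreover, every path from a toss state $r$ to $acc$ passes through $gate$, and the first passage leads to $idle$ with probability $q_1$. Hence $v(r)\le p_1+q_1v(idle)$, and

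$$v(idle)<1,\qquad v(r)<1\ \text{ for every toss state } r. \tag{3}$$

*Step 2: the graph.* Number the toss states $r_1,\dots,r_K$ so that edges between them increase the index. They will take turns in using the real coins. The inputs of $G$ are the program letters, the numbers $1,\dots,K$, and two letters $toss$ and $submit$. The states of $G$ are:

- $(r,k)$ for $0\le k\le K$, where $r$ is an input state or some $r_i$ with $i>k$;
- a waiting copy $[r,k]$ of each $(r,k)$ with $k<K$ and $r\neq r_{k+1}$;
- $C_j$, $C_j^H$ and $C_j^T$ for $j\le d$, a state $ok$, and a sink $\bot$.

For $k<K$, the pair $(r_{k+1},k)$ is not a state of its own. It is a name for $C_j$, where $j$ is the coin of $r_{k+1}$. The initial state is $(idle,K)$, and only $ok$ is labeled $b$. The transitions are as follows, and all unlisted ones lead to $\bot$.

1. On a program letter, $(s,K)$ moves to $(s',0)$, where $s'$ is the next state of the program.
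2. For $k<K$ and $r\ne r_{k+1}$, the state $(r,k)$ moves to $[r,k]$ on $toss$. On input $k+1$, the state $[r,k]$ moves to $(r,k+1)$.
3. The pair $(C_j,toss)$ is the $j$-th coin, with successors $C_j^H$ and $C_j^T$.
4. If $r_k$ uses coin $j$, then input $k$ takes $C_j^H$ to $(r',k)$ and $C_j^T$ to $(r'',k)$, where $r',r''$ are the heads and tails successors of $r_k$.
5. On $submit$, the state $(acc,K)$ moves to $ok$. On every input, $ok$ moves to $(idle,K)$.

For a word $w$ without $submit$, let $B(w)$ be the probability of moving from $(idle,K)$ to $(acc,K)$. Let $\chi$ replace each program letter $\alpha$ by the word $\alpha\;toss\;1\;toss\;2\cdots toss\;K$. By construction,

$$B(\chi(w'))=A_{idle}(w'). \tag{4}$$

The state $C_j$ does not remember whose turn it is, so other words might do better. We claim that for every $w$,

$$B(w)\le\max\{v(idle),v(r_1),\dots,v(r_K)\}. \tag{5}$$

Assume $B(w)>0$. Say that the *stage* is $K$ initially, 0 after a program letter, and $k$ after the number $k$. At stage $k$, every run that has avoided $\bot$ is in a state named $(r,k)$. At stage $K$ such a run survives only a program letter. At any other stage it survives only $toss$ followed by a number. So $w$ is a concatenation of program letters and pairs $toss\;k$, and it ends at stage $K$.

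Call a pair $toss\;k$ a *jump* if the preceding stage is not $k-1$. If $w$ has no jump, then $w=\chi(w')$ for some $w'$, and (4) gives the claim. Otherwise consider the last jump, $toss\;k$, and let $j$ be the coin of $r_k$. At this jump all runs in waiting states go to $\bot$, and only runs passing through $C_j$ survive. Immediately afterwards, the two successors of $r_k$ at stage $k$ carry masses $\mu p_j$ and $\mu q_j$ for some $\mu\le1$, and all other mass is in $\bot$. The rest of $w$ has the form $toss\;(k+1)\cdots toss\;K\;\chi(w')$. Therefore $B(w)=\mu A_{r_k}(w')\le v(r_k)$, which proves (5).

*Step 3: the value.* Fix a scheduler $\pi$. Before its first $submit$ it sees only $a$'s, so it plays a fixed word $w_1$. If $submit$ does not find the automaton in $(acc,K)$, then $b$ is never output again. Otherwise $b$ is output and the automaton restarts. The scheduler then plays a fixed word $w_2$, and so on. Thus $P_p^\pi(\Box\Diamond b)=\prod_{i\ge1}B(w_i)$ if this sequence of words is infinite, and the probability is 0 if it is not. Every infinite sequence arises from some scheduler.

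If $f_p=O(g_p)$, then $\sup B<1$ by (3) and (5), and all these products vanish. Otherwise, by (2) and (4), we can choose $B(w_i)\ge1-\epsilon2^{-i}$, which gives a product of at least $1-\epsilon$. ∎

Very small weighted automata already give irregular truth sets.

*Example 2.* Let $d=1$ and $\Gamma=\{x,y,z\}$. Write a word as $u=u_1z\cdots zu_N$, where $u_i$ consists of $m_i$ letters $x$ and $n_i$ letters $y$. Two states each suffice to compute

$$f_p(u)=N\prod_i6p^{m_i}q^{n_i},\qquad g_p(u)=\prod_i\big(9p^{2m_i}+q^{2n_i}\big).$$

With $\delta(m,n):=\log(3p^m/q^n)$ we have $f_p(u)/g_p(u)=N/\prod_i\cosh\delta(m_i,n_i)$. This ratio is unbounded iff $\inf_{m,n}|\delta(m,n)|=0$.

If $\log p/\log q$ is irrational, the infimum is 0 by Kronecker's theorem. Otherwise $p=s^k$ and $q=s^l$ for coprime $k,l\geq 1$, and $\delta$ takes values in $\log3+\mathbb Z\log s$. Since $s^k+s^l=1$, either $s=1/2$ or $s$ is an algebraic unit. In neither case is 3 an integer power of $s$, so the infimum is positive. The graph of Lemma 1 therefore has value 1 if $\log p/\log(1-p)$ is irrational, and value 0 otherwise.

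## 4 Truth Sets

**Definition 4.** *A set $X\subseteq(0,1)^d$ is an* effective $G_\delta$ set *if $X=\bigcap_kU_k$, where each $U_k$ is a union of open boxes with rational corners, and one algorithm enumerates the boxes of all the $U_k$. Such an algorithm is a* code *for $X$.*

We first show that truth sets are of this kind. The proof exploits that there are only finitely many sets of states, as is common in the analysis of probabilistic Büchi automata [5].

**Lemma 2.** *For every $d$-coin graph $G$, the set $X_G$ is an effective $G_\delta$ set, and a code for it can be computed from $G$.*

*Proof.* Let $E_k$ be the event that at least $k$ outputs after the initial one are $b$, and let $v_k(p):=\sup_\pi P_p^\pi(E_k)$. By truncating schedulers at finite horizons, we see that $v_k$ is the supremum of a computable sequence of polynomials with rational coefficients. It therefore suffices to prove

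$$val_G(p)=\inf_kv_k(p), \tag{6}$$

since then $X_G=\bigcap_{k,m\geq1}\{p\mid v_k(p)>1/2-1/m\}$. The inequality $\le$ in (6) is clear. For the converse, fix $p$, and write $P_s^\pi$ for runs started in $s$.

For a nonempty set $S$ of states labeled $b$, put $v_k(S):=\sup_\pi\min_{s\in S}P^\pi_s(E_k)$. Call $S$ *good* if $v_k(S)=1$ for all $k$. There are finitely many sets, and $v_k(S)$ is non-increasing in $k$. So there are $k_0$ and $\eta\in(0,1)$ with $v_{k_0}(S)<1-\eta$ for every $S$ that is not good.

Consider any start state, a scheduler $\pi$, and $j\ge1$. Let $o$ be an output history that ends with the $j$-th $b$ after the initial output. Let $S(o)$ be the set of states labeled $b$ from which the continuation of $\pi$ after $o$ achieves $E_{k_0}$ with probability at least $1-\eta$. This set is good or empty. Let $F_j$ be the event that the $j$-th $b$ occurs and the state at that time lies in $S(o)$. The Markov property gives $P(E_j\setminus E_{j+k_0})\ge\eta P(E_j\setminus F_j)$, and so

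$$P(F_j)\ge P(E_j)-P(E_j\setminus E_{j+k_0})/\eta. \tag{7}$$

Let $S$ be good, and choose $\pi$ with $P_s^\pi(E_{1+k_0})\ge1-\epsilon\eta$ for all $s\in S$. By (7), with probability at least $1-2\epsilon$ another $b$ occurs, and the state then lies in a good set that the scheduler can read off the outputs. Repeating this with $\epsilon/2,\epsilon/4,\dots$ yields one scheduler that achieves $\Box\Diamond b$ with probability at least $1-4\epsilon$ from every state of $S$.

Now let $v:=\inf_kv_k(p)$. Choose $j\geq 1$ with $v_j(p)\le v+\epsilon\eta$, and $\pi$ with $P^\pi_p(E_{j+k_0})\ge v-\epsilon\eta$. By (7), $P^\pi_p(F_j)\ge v-3\epsilon$. Switching at the $j$-th $b$ to the scheduler for $S(o)$ gives $val_G(p)\ge v-7\epsilon$. ∎

For the other direction we need weighted automata that run an arbitrary enumeration and compare its output with $p$.

**Lemma 3.** *From a code for $X\subseteq(0,1)^d$ one can compute weighted automata $f,g$ such that $f_p\ne O(g_p)$ iff $p\in X$.*

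*Proof.* We may assume $U_0\supseteq U_1\supseteq\cdots$. For a tuple of natural numbers $x=(k,(m_j,n_j,m'_j,n'_j)_{j\le d})$ put

$$\rho_p(x):=2^{-k}+\sum_{j\le d}\Big(p_j^{m_j}2^{n_j}+q_j^{m'_j}2^{n'_j}\Big).$$

Let $W$ be the set of tuples $x$ such that some box $\prod_j(l_j,h_j)\subseteq(0,1)^d$ enumerated for $U_k$ satisfies

$$h_j^{m_j}2^{n_j}\ge1\quad\text{and}\quad(1-l_j)^{m'_j}2^{n'_j}\ge1\qquad(j\le d).$$

The set $W$ is recursively enumerable. We claim that

$$\inf_{x\in W}\rho_p(x)=0\quad\Leftrightarrow\quad p\in X, \tag{8}$$

where the infimum of the empty set is $\infty$.

If $x\in W$ and $\rho_p(x)<1$, then $l_j<p_j<h_j$ for all $j$, so $p\in U_k$. Since $2^{-k}\le\rho_p(x)$, a zero infimum puts $p$ in $U_k$ for arbitrarily large $k$, and hence in $X$.

Conversely, let $p\in X$. Take $k$ large, and a box of $U_k$ containing $p$. For given $m_j$ let $n_j$ be least with $h_j^{m_j}2^{n_j}\ge1$. Then $p_j^{m_j}2^{n_j}<2(p_j/h_j)^{m_j}$, which tends to 0 as $m_j\to\infty$. The terms with $q_j$ are treated in the same way. This proves (8).

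Take a counter machine [21] that, started with $x$ in its input counters and 0 in the others, halts iff $x\in W$. We write a configuration as an instruction label followed by the counter values in unary, with one letter per counter. A *protocol* is a finite sequence of configurations with three properties:

- the first has the initial label, and its non-input counters are 0;
- the last has the halting label;
- every label after the first is the one prescribed by the preceding configuration.

The next label depends only on the current label and on which counters are zero, so protocols form a regular language. The counter values in a protocol need not be correct.

For a protocol $y$, let $\delta_{t,i}\in\mathbb Z$ be the value of counter $i$ in configuration $t+1$, minus its value in configuration $t$, minus the change prescribed by configuration $t$. Put

$$e(y):=\prod_{t,i}\frac{2^{\delta_{t,i}}+2^{-\delta_{t,i}}}2 .$$

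Then $e(y)=1$ if $y$ is a genuine halting computation, and $e(y)\ge5/4$ otherwise.

The function $e$ is computed by a weighted automaton. At the start of each non-final configuration $t$, it guesses a sign $s_{t,i}=\pm1$ for every counter, with weight $1/2$ per guess. It remembers the signs of the current and the previous configuration. Each letter of counter $i$ in configuration $t$ gets weight $2^{s_{t-1,i}-s_{t,i}}$, where missing signs count as 0. A prescribed change $c\in\{-1,0,1\}$ gets weight $2^{-s_{t,i}c}$ when the next label is read. Summing over all guesses gives $e(y)$.

Let $\rho_p(y):=\rho_p(x)$, where $x$ is the input in the first configuration of $y$. This function is also computed by a weighted automaton, because each of its $2d+1$ terms is a product of fixed weights over the letters of that configuration.

With a new separator $z$, define for protocols $y_1,\dots,y_N$ and $u=y_1z\cdots zy_N$

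$$f_p(u):=N,\qquad g_p(u):=\prod_{i\le N}e(y_i)+\sum_{i\le N}\rho_p(y_i).$$

Both functions are 0 on all other words. Both are computed by weighted automata: for the product restart at each $z$, and for $N$ and for the sum guess one index $i$.

If $p\in X$, then by (8) there is for every $N$ a genuine computation $y$ with $\rho_p(y)\le1/N$. Repeating it $N$ times gives $f_p(u)=N$ and $g_p(u)\le2$, so $f_p\neq O(g_p)$.

If $p\notin X$, then $\rho_p\ge\epsilon$ on $W$ for some $\epsilon>0$. If at least half of the $y_i$ are genuine, then $g_p(u)\ge\epsilon N/2$. Otherwise $g_p(u)\ge(5/4)^{N/2}$. Hence $f_p=O(g_p)$. ∎

**Theorem 1.** *Let $d\ge1$. A set $X\subseteq(0,1)^d$ is the truth set of a $d$-coin graph if and only if it is an effective $G_\delta$ set. Graphs and codes can be computed from each other, and the graph can be chosen so that $val_G$ is the indicator function of $X$.*

*Proof.* One direction is Lemma 2. The other follows from Lemmas 3 and 1. ∎

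Since the constructed graphs have only the values 0 and 1, the lower bounds below do not depend on the threshold $1/2$. They concern a constant gap in the probability of $\Box\Diamond b$.

*Example 3.* There is a one-coin graph with value 1 exactly when $p$ is irrational, and another with value 1 exactly when $p$ is transcendental.

More generally, let $cf:\mathbb N^{\mathbb N}\to(0,1)$ map $y$ to the continued fraction with partial quotients $y_0+1,y_1+1,\dots$. This is a homeomorphism onto the irrationals in $(0,1)$. Prefixes of length $k$ correspond to open rational intervals, and a rational number lies in such an interval for only finitely many $k$. Let $Y\subseteq\mathbb N^{\mathbb N}$ be an effective $G_\delta$ set, defined with prefixes in place of boxes. We may assume that its $k$-th open set uses only prefixes of length at least $k$. Replacing prefixes by intervals then gives a code for $cf(Y)$. So $cf(Y)$ is the truth set of a one-coin graph that can be computed from a code for $Y$.

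## 5 Identifiability

We use the following classical result [15, Theorems 24.10 and 24.15]. For a subset $X$ of a Polish space, three conditions are equivalent:

- $X$ is both $F_\sigma$ and $G_\delta$;
- the indicator function of $X$ is a pointwise limit of continuous functions;
- there is no nonempty closed set $F$ in which $F\cap X$ and $F\setminus X$ are both dense.

The next proposition is the criterion of Dembo and Peres [9], adapted to our setting.

**Proposition 1.** *The query $\phi$ is identifiable in $\mathcal M_G$ iff $X_G$ is an $F_\sigma$ set.*

*Proof.* For an everywhere consistent test, the continuous functions $\beta_n$ converge pointwise to the indicator of $X_G$. So $X_G$ is $F_\sigma$.

Conversely, let $X_G$ be $F_\sigma$. Its complement is $F_\sigma$ by Lemma 2. Hence $(0,1)^d$ is a union of compact sets $K_1,K_2,\dots$, on each of which $\phi$ is constant. Let $\hat P_D$ be the empirical distribution of the $n$ records in $D$. The test finds the least $i\le n$ such that some $p'\in K_i$ has $\|P_{p'}-\hat P_D\|_2\le n^{-1/4}$, and returns the value of $\phi$ on $K_i$. If there is no such $i$, it returns 0.

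Let the true parameter be $p\in K_i$. The expectation of $\|P_p-\hat P_D\|_2^2$ is at most $1/n$. So, for $n\geq i$, the set $K_i$ qualifies with probability at least $1-n^{-1/2}$. The map $p'\mapsto P_{p'}$ is continuous into $\ell^2$. By (1) and compactness, those among $K_1,\dots,K_{i-1}$ on which $\phi$ has the wrong value have images at positive distance from $P_p$. The probability that one of them qualifies therefore tends to 0. ∎

A set of natural numbers is $\Pi^1_1$ if it is defined by a universal quantifier over functions followed by an arithmetical formula. The complements are the $\Sigma^1_1$ sets. The problem of whether a computable tree $T\subseteq\mathbb N^*$ has no infinite branch is $\Pi^1_1$-complete under computable many-one reductions [22, Chap. 16].

**Theorem 2.** *The set of coin graphs $G$ for which $\phi$ is identifiable in $\mathcal M_G$ is $\Pi^1_1$-complete. Hardness holds already for one-coin graphs whose value is always 0 or 1.*

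*Proof.* By Lemma 2, Proposition 1 and the classical result, $\phi$ is not identifiable iff $X_G$ and its complement are both dense in some nonempty closed set. Equivalently, there is an infinite sequence of parameter points in which every term is a limit of terms with the opposite truth value. To see the equivalence, take countable dense subsets in one direction and the closure in the other. Membership of a point in $X_G$ is arithmetical in the point and in $G$, by Lemma 2. So non-identifiability is $\Sigma^1_1$.

For hardness, given a computable tree $T$, let

$$Y_T:=\{y\in\mathbb N^{\mathbb N}\mid (y_0,y_2,y_4,\dots)\text{ is a branch of }T\}.$$

This is an effective $G_\delta$ set, uniformly in $T$. By Example 3 we can compute a one-coin graph $G$ whose value is the indicator of $cf(Y_T)$.

If $T$ has no infinite branch, then $X_G$ is empty and $\phi$ is identifiable. Suppose that $T$ has an infinite branch. Fixing the even coordinates to this branch gives a relatively closed subset of $X_G$ that is homeomorphic to $\mathbb N^{\mathbb N}$. The space $\mathbb N^{\mathbb N}$ is not a countable union of compact sets, whereas every $F_\sigma$ subset of $(0,1)$ is one. So $X_G$ is not $F_\sigma$, and $\phi$ is not identifiable. ∎

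In particular, neither the identifiable nor the non-identifiable graphs form an arithmetical set. Any sound and effectively checkable extension of Proposition 1 of [14] to consistent identifiability must miss some non-identifiable one-coin graph. Any such positive criterion must likewise miss some identifiable one.

The reduction also sharpens the undecidability result of [10]. A *numberless automaton* is a probabilistic automaton on finite words for which only the supports of the transitions are given. An instance of it has *value 1* if it accepts words with probability arbitrarily close to 1.

**Corollary 1.** *It is $\Sigma^1_1$-complete to decide whether a numberless automaton has an instance with value 1, even if only one transition is random.*

*Proof.* Having value 1 is arithmetical in the transition probabilities, which gives membership. For hardness, take the graph constructed from $T$ above, delete $submit$ and $ok$, and make $(acc,K)$ the accepting state. Its acceptance probability is the function $B$ of Lemma 1, and $\sup B=1$ iff $p\in cf(Y_T)$. ∎

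Definition 3 puts no computational restriction on the score. We finally ask how much computing power is needed when $\phi$ is identifiable. Recall that a set of natural numbers is *hyperarithmetic* if it is both $\Pi^1_1$ and $\Sigma^1_1$. We use two published facts.

- An arithmetical subset of $\mathbb R^d$ that is $F_\sigma$ is the union of a sequence of closed sets that are uniformly effectively closed relative to some hyperarithmetic oracle. This is a special case of Louveau's theorem [18].
- Every hyperarithmetic set is computable from some $Z\in\{0,1\}^{\mathbb N}$ for which $\{Z\}$ is an effective $G_\delta$ set [23, Chap. II].

**Theorem 3.** *(a) If $\phi$ is identifiable in $\mathcal M_G$, then it is identified by a score whose verdict is hyperarithmetic.*

*(b) For every hyperarithmetic set $H$ there is a one-coin graph $G$ such that $\phi$ is identifiable in $\mathcal M_G$, and $H$ is computable from the verdict of every score that identifies it.*

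*Proof.* (a) By Louveau's theorem and Lemma 2, the sets $K_i$ in the proof of Proposition 1 can be chosen uniformly effectively compact relative to a hyperarithmetic oracle, with the value of $\phi$ on $K_i$ known. The test asks finitely many questions of the form whether such a compact set meets an effectively closed set. It is therefore computable from the Turing jump of the oracle, which is again hyperarithmetic.

(b) Take $Z$ for $H$ as above, and let $z:=cf(Z)$. By Example 3 there is a one-coin graph with truth set $\{z\}$. This set is closed, so $\phi$ is identifiable.

Let $\psi$ be the verdict of an identifying score. Choose $n_0$ with $\beta_n(z)\ge1/2$ for all $n\ge n_0$, and a compact rational interval $J\subseteq(0,1)$ containing $z$. Since $\beta_n(p)\to0$ for all $p\ne z$,

$$J\setminus\{z\}=\{p\in J\mid\beta_n(p)<1/2\text{ for some }n\ge n_0\}.$$

Using $\psi$, we can thus enumerate relatively open rational intervals whose union is $J\setminus\{z\}$. Given $m$, search for an open rational interval of length $2^{-m}$ that covers $J$ together with finitely many of the enumerated ones. The search succeeds by compactness, and the interval found contains $z$. Hence $\psi$ computes $z$, and with it $Z$ and $H$. ∎

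For example, the set of true sentences of first-order arithmetic is hyperarithmetic. So there is a finite automaton with one unknown probability for which $\phi$ can be learned, but only by methods that compute arithmetical truth.

The graphs in (b) have a truth set of measure zero. For computable methods, however, ignoring null sets does not remove the difficulty.

**Proposition 2.** *There is a one-coin graph for which $\phi$ is identifiable, but every computable test is inconsistent on a set of parameters of positive Lebesgue measure.*

*Proof.* Let $S=\{i\mid\forall k\,\exists m\;R(i,k,m)\}$ be a $\Pi^0_2$-complete set, with $R$ decidable. Let $J_i:=(2^{-i-1},2^{-i})$ and $U_k:=\bigcup\{J_i\mid\exists m\,R(i,k,m)\}$. The $J_i$ are disjoint, so $X:=\bigcap_kU_k=\bigcup_{i\in S}J_i$. This is an effective $G_\delta$ set, and hence a truth set. It is open, so $\phi$ is identifiable.

Suppose a computable test were consistent almost everywhere. By dominated convergence, the average of $\beta_n$ over $J_i$ would tend to 1 for $i\in S$, and to 0 for $i\notin S$. These averages are computable uniformly in $n$ and $i$. So $S$ would be computable in the limit, and hence $\Delta^0_2$, a contradiction. ∎

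## 6 Conclusion

We have determined the parameter sets that the query $\phi$ defines on probabilistic automata with inputs, hidden states and a known graph. They are exactly the effective $G_\delta$ sets, and one random transition produces all such subsets of the unit interval. This gives a limit to the search, proposed in [14], for general tools to analyze consistent identifiability. An exact criterion exists, but deciding whether it holds is $\Pi^1_1$-complete, even though the query is determined by the distribution of the data.

The results have two restrictions. They need both inputs and hidden states, and so they do not address the questions raised in [14] about automata without inputs. Also, the graphs used for Theorems 2 and 3 encode counter machines and are not meant to resemble practical systems. It remains to find natural classes of partially observable systems, beyond those of Example 1, in which identifiability of temporal properties is decidable.
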